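# Smooth regularizers that preserve unique solvability of linear complementarity problems over cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether regularization can turn a well-posed complementarity problem into an ill-posed one. Call a convex regularizer on a proper cone *safe* if, whenever a linear complementarity problem is uniquely solvable for every constant term, all its regularized problems have at most one solution. We classify the safe regularizers that are $C^3$ with positive definite Hessian in the interior of the cone. One exists if and only if the cone is symmetric. It splits over the irreducible factors, and on each factor other than a half-line it is a positive multiple of the logarithmic barrier, up to an affine term. In particular, Tikhonov regularization is safe only on rotated orthants. We give a second-order cone problem in four variables for which it destroys uniqueness for all small parameters. Finally, on a symmetric cone, if the matrix is a limit of well-posed matrices and the solution set is nonempty and bounded, then the barrier path is unique for small parameters and converges to a solution.

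*Keywords:* Second-order cone complementarity problem; Tikhonov regularization; GUS-property; Symmetric cone; Logarithmic barrier

## 1. Introduction

Let $\mathcal K\subseteq\mathbb R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior, and let $\mathcal K^*$ be its dual. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem CP$(M,q)$ asks for $x$ with

$$x\in\mathcal K,\qquad Mx+q\in\mathcal K^*,\qquad \langle x,Mx+q\rangle=0.\tag{1}$$

When $\mathcal K$ is a product of cones $\mathcal K^l=\{(t,\zeta)\in\mathbb R\times\mathbb R^{l-1}: t\ge\|\zeta\|\}$, this is the affine second-order cone complementarity problem (SOCCP). The matrix $M$ has the *globally uniquely solvable (GUS) property* if (1) has exactly one solution for every $q$. We write $\mathcal G(\mathcal K)$ for the set of these matrices. For the orthant it is the set of P-matrices [5]. It was studied for symmetric cones in [9] and characterized for one second-order cone in [21].

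The Tikhonov method replaces $M$ by $M+\varepsilon I$. Facchinei and Kanzow [6] analysed it for $P_0$-functions on the orthant. Pan and Chen [16] carried their analysis over to the SOCCP under the Cartesian $P_0$-property and a growth condition. The two settings differ in one respect. On the orthant, the $P_0$-matrices include every GUS matrix. On a single second-order cone, the Cartesian $P_0$-property is just monotonicity, which many GUS matrices lack. It is therefore natural to ask what regularization does to a problem that was well posed to begin with.

We study this question for the general scheme

$$0\in Mx+q+\varepsilon\,\partial f(x),\qquad \varepsilon>0,\tag{2}$$

where $f$ is convex on $\mathcal K$, infinite outside it, and $C^3$ with positive definite Hessian in the interior. We call $f$ safe if (2) has at most one solution for all $M\in\mathcal G(\mathcal K)$, all $q$ and all $\varepsilon>0$. Our results are the following.

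(a) Tikhonov regularization is safe if and only if $\mathcal K$ is an orthogonal image of $\mathbb R^n_+$.

(b) A safe $f$ of the above kind exists if and only if $\mathcal K$ is symmetric. The safe ones are the sums over the irreducible factors of $\mathcal K$ in which every factor of dimension greater than one carries a positive multiple of $-\log\det$, up to an affine term.

(c) Let $\mathcal K$ be symmetric, let $M$ lie in the closure of $\mathcal G(\mathcal K)$, and let (1) have a nonempty bounded solution set. For $f=-\log\det$ and small $\varepsilon$, problem (2) has a unique solution, which is continuous in $\varepsilon$ and converges to a solution of (1).

The closest results to (b) characterize the logarithmic barrier by identities imposed on it. Self-scaled barriers [15] were classified by Hauser, Güler, Lim and Schmieta; see [10,11]. Hildebrand [12] characterized them by differential equations. Walsh [20] showed that a cone without one-dimensional factors is symmetric if its interior admits an order antimorphism. In (b) we assume neither logarithmic homogeneity, nor self-concordance, nor blow-up at the boundary. To our knowledge, regularizers have not previously been classified by their effect on uniqueness.

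Concerning (c), paths over symmetric cones have been studied, also for nonlinear mappings, under monotonicity [22] and under uniform nonsingularity [4]. For linear maps the latter is strictly stronger than the GUS-property [19]. The class in (c) contains all GUS matrices and all Cartesian $P_0$-matrices.

Section 2 collects background material. In Section 3 we give the second-order cone example and derive necessary conditions for safety. We prove (a) and (b) in Section 4, and (c) in Section 5.

Throughout, $\Pi$ is the Euclidean projection onto $\mathcal K$, and $\operatorname{Aut}(\mathcal K)$ is the group of invertible linear maps of $\mathcal K$ onto itself. We regard $D^3f(x)[h,k,\cdot]$ as a vector, and $\deg$ denotes the Brouwer degree.

## 2. Preliminaries

**Definition 2.1.** A *regularizer* on $\mathcal K$ is a closed proper convex function $f$ with $\operatorname{int}\mathcal K\subseteq\operatorname{dom}f\subseteq\mathcal K$ that is $C^3$ on $\operatorname{int}\mathcal K$ and has a positive definite Hessian there. It is *safe* if (2) has at most one solution for every $M\in\mathcal G(\mathcal K)$, $q\in\mathbb R^n$ and $\varepsilon>0$.

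If $f=\frac12\|x\|^2$ on $\mathcal K$, then (2) is CP$(M+\varepsilon I,q)$. Safety is unaffected by adding an affine function to $f$ or multiplying $f$ by a positive constant. An invertible substitution $x=A\xi$ replaces $(\mathcal K,M,q,f)$ by $(A^{-1}\mathcal K,A^{\rm T}MA,A^{\rm T}q,f\circ A)$, and it preserves both the GUS-property and safety.

A cone is *irreducible* if it is not the direct sum of two nonzero cones. After a linear substitution, every proper cone is a product of irreducible ones. The summands and their spans are unique up to order [10, Theorem 4.3]. We call $\mathcal K$ *symmetric* if $\operatorname{Aut}(\mathcal K)$ is transitive on $\operatorname{int}\mathcal K$ and $\mathcal K$ becomes self-dual after a linear substitution.

**Property 2.1** ([7, Section I.3]). *The function $\psi(x)=\log\int_{\mathcal K^*}e^{-\langle x,y\rangle}dy$ is smooth on $\operatorname{int}\mathcal K$, has a positive definite Hessian, and tends to $+\infty$ at boundary points. Moreover, $\psi(Ax)=\psi(x)-\log|\det A|$ for $A\in\operatorname{Aut}(\mathcal K)$.*

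After a linear substitution, a symmetric cone is the cone of squares of a Euclidean Jordan algebra $(\mathbb R^n,\circ)$ with unit $e$ and $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We use such coordinates whenever Jordan notation appears. Every $x$ has a spectral decomposition $\sum_{i=1}^r\lambda_ic_i$ in a Jordan frame $c_1,\dots,c_r$, which defines $x^{-1}$, $x^{1/2}$ and $\det x=\prod\lambda_i$. Put $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$.

**Property 2.2** ([7, Chapters II–IV]; see also [10, Lemma 3.3]). *Let $\mathcal K$ be symmetric and $u,v\in\operatorname{int}\mathcal K$.*

(a) *The symmetric positive definite elements of $\operatorname{Aut}(\mathcal K)$ are exactly the maps $P(u)$. They satisfy $P(u)e=u^2$, $P(u)^{-1}=P(u^{-1})$, $P(P(u)v)=P(u)P(v)P(u)$ and $(P(u)v)^{-1}=P(u)^{-1}v^{-1}$.*

(b) *The function $-\log\det$ has gradient $-u^{-1}$ and Hessian $P(u)^{-1}$ at $u$. In particular, $v-u\in\mathcal K$ implies $u^{-1}-v^{-1}\in\mathcal K$.*

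(c) *Let $\mathcal K$ be irreducible. For every Jordan frame and $i\ne j$ there is $h$ with $c_i\circ h=c_j\circ h=h/2$, $c_l\circ h=0$ for $l\ne i,j$, and $h^2=c_i+c_j$. The element $s_1c_i+s_2c_j+th$ lies in $\mathcal K$ if and only if $s_1,s_2\ge0$ and $s_1s_2\ge t^2$.*

The cone $\mathcal K^l$ is irreducible and symmetric for $l\ge3$, with $\det(t,\zeta)=t^2-\|\zeta\|^2$.

We next restate the GUS-property in a standard way. Call $(x,y)$ *complementary* if $x\in\mathcal K$, $y\in\mathcal K^*$ and $\langle x,y\rangle=0$. Let

$$\mathcal W=\{(x-x',\,y-y') : (x,y)\text{ and }(x',y')\text{ are complementary}\}.$$

Then $\mathcal W=-\mathcal W$, and $\mathcal W$ is invariant under positive scaling of either component.

**Lemma 2.1.** (a) *If $(z,w)\in\mathcal W$, then $\langle z,w\rangle\le0$. If also $w\in\operatorname{int}\mathcal K^*$, then $z\in-\mathcal K$.*

(b) *$M\in\mathcal G(\mathcal K)$ if and only if $(z,Mz)\in\mathcal W$ holds only for $z=0$.*

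(c) *If $M\in\mathcal G(\mathcal K)$, then $M$ is invertible, $M^{-1}\in\mathcal G(\mathcal K^*)$, and $sM\in\mathcal G(\mathcal K)$ for all $s>0$.*

**Proof.** (a) We have $\langle z,w\rangle=-\langle x,y'\rangle-\langle x',y\rangle\le0$. If $w$ is interior, so is $y=w+y'$. Hence $x=0$ and $z=-x'$.

(b) The stated condition says that (1) never has two solutions. The solutions of (1) correspond, through $x=\Pi(u)$ and $u=x-(Mx+q)$, to those of $M\Pi(u)+u-\Pi(u)=-q$. Under the condition, the left side is a continuous, injective, positively homogeneous map. Its range is open by invariance of domain and is a cone containing $0$. So the range is $\mathbb R^n$.

(c) Since $\mathcal K-\mathcal K=\mathbb R^n$, every pair $(z,0)$ lies in $\mathcal W$, and so $M$ is invertible by (b). The other claims also follow from (b), because passing to $\mathcal K^*$ exchanges the two components of $\mathcal W$. □

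## 3. Uniqueness of regularized solutions

We first show that Tikhonov regularization can destroy uniqueness for one fixed SOCCP and all small parameters.

**Example 3.1.** Let $\mathcal K=\mathcal K^1\times\mathcal K^3$ and

$$M=\begin{pmatrix}1&0&0&0\\-3&2&0&0\\-5&0&-1&-1\\2&0&1&-1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\-1\\3\\0\end{pmatrix}.$$

Then $M\in\mathcal G(\mathcal K)$, but CP$(M+\varepsilon I,q)$ has at least two solutions for every $\varepsilon\in(0,2/9]$.

Since $M$ is block triangular, the first claim reduces to $R\in\mathcal G(\mathcal K^3)$, where $R$ is the lower right $3\times3$ block. Put $J=\operatorname{diag}(1,-1,-1)$ and $Q(z)=\langle z,Jz\rangle$. Suppose $z=(t,\zeta)\ne0$ and $w=Rz$ satisfy $(z,w)=(x-x',y-y')$ with complementary pairs $(x,y)$ and $(x',y')$. Then

$$\sigma:=-\langle z,w\rangle=\|\zeta\|^2-2t^2\ge0,\qquad Q(z)=-\sigma-t^2<0,\qquad Q(w)=-2\sigma .$$

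As $z\notin\pm\mathcal K^3$, the vectors $x,x'$ are independent, and $x+x'\in\operatorname{int}\mathcal K^3$.

If $\sigma=0$, then $y$ and $y'$ are orthogonal to $x+x'$. So $w=0$, although $R$ is invertible.

If $\sigma>0$, then $Q(w)<0$, so $y,y'\ne0$. Thus $Jy$ and $Jy'$ are multiples of $x$ and $x'$. Hence $z$ and $Jw$ lie in the plane spanned by $x,x'$, on which $Q$ is indefinite. Their Gram determinant $Q(z)Q(w)-\langle z,w\rangle^2$ is therefore nonpositive. But it equals $\sigma^2+2\sigma t^2>0$. Lemma 2.1(b) now gives $R\in\mathcal G(\mathcal K^3)$.

For the second claim, put $d=1+(1-\varepsilon)^2$ and

$$x^1=\frac{(1,2,-2,0)}{1+\varepsilon},\qquad x^2=\frac{(1,u)}{1+\varepsilon},\qquad u=\Big(2-\frac{\varepsilon}{2+\varepsilon},\ -2+\frac{\varepsilon(1-\varepsilon)}{d},\ \frac\varepsilon d\Big).$$

Direct substitution gives $(M+\varepsilon I)x^1+q=\frac{\varepsilon}{1+\varepsilon}(0,1,1,0)$ and $(M+\varepsilon I)x^2+q=0$. Also $u_1>0$ and

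$$Q(u)=\varepsilon^2\Big(\frac{2-9\varepsilon}{(2+\varepsilon)d}+\frac1{(2+\varepsilon)^2}\Big)>0.$$

So $x^1$ and $x^2$ are distinct solutions.

To treat an arbitrary cone, we need nonmonotone GUS matrices that can be written down without knowing its boundary.

**Lemma 3.1.** *Let $a,b\in\operatorname{int}\mathcal K^*$. For all sufficiently small $\delta>0$,*

$$M_\delta=ab^{\rm T}+\delta(aa^{\rm T}+bb^{\rm T})+\delta^4I\in\mathcal G(\mathcal K).$$

**Proof.** Take $\delta$ so small that the closed ball of radius $\sqrt\delta$ about $b$ lies in $\mathcal K^*$. Suppose $(z,M_\delta z)\in\mathcal W$ with $z\neq0$, and put $\alpha=\langle a,z\rangle$, $\beta=\langle b,z\rangle$. By Lemma 2.1(a),

$$\alpha\beta+\delta(\alpha^2+\beta^2)+\delta^4\|z\|^2\le0.$$

Thus $\alpha\beta<0$. Replacing $z$ by $-z$ if necessary, we may assume $\beta>0$. The inequality gives $\delta|\alpha|<\beta$, and then $\delta^4\|z\|^2\le|\alpha|\beta\le\beta^2/\delta$. Hence $\|\delta^3z/\beta\|\le\sqrt\delta$, and

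$$M_\delta z=(\beta+\delta\alpha)a+\delta\beta\,(b+\delta^3z/\beta)\in\operatorname{int}\mathcal K^*.$$

By Lemma 2.1(a), $z\in-\mathcal K$. This contradicts $\beta>0$. □

**Lemma 3.2.** *Let $\mathcal C$ be a proper cone, $U\subseteq\mathbb R^n$ an open convex set, and $\Phi:U\to\mathbb R^n$ a continuous map. Suppose that $\mathrm{id}+M\Phi$ is injective for every $M\in\mathcal G(\mathcal C)$. Then, for $g,g'\in U$,*

$$g'-g\in\mathcal C^*\ \Longrightarrow\ \Phi(g')-\Phi(g)\in\mathcal C.$$

**Proof.** Suppose not. By separation and continuity, there are $g\in U$ and $a,b\in\operatorname{int}\mathcal C^*$ such that $g+a\in U$ and $\gamma(a)<\gamma(0)$, where $\gamma(v)=\langle b,\Phi(g+v)\rangle$. After scaling $b$, we can choose $\theta$ with $1+\gamma(a)<\theta<\gamma(0)$. Let

$$\Omega=\{g+ta+v : 0<t<1,\ v\perp a,\ \|v\|<\rho\}.$$

Take $\rho$ so small that $\overline\Omega\subset U$ and $1+\gamma(a+v)<\theta<\gamma(v)$ whenever $v\perp a$ and $\|v\|\le\rho$.

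In the coordinates $(t,v)$, the map $\mathrm{id}+ab^{\rm T}\Phi$ is $(t,v)\mapsto(t+\gamma(ta+v),v)$. The linear homotopy from it to $(t,v)\mapsto(\theta+\frac12-t,v)$ omits the value $(\theta,0)$ on $\partial\Omega$. So its degree on $\Omega$ at $p=g+\theta a$ is $-1$. By Lemma 3.1 and the stability of the degree, there is $M\in\mathcal G(\mathcal C)$ with

$$\deg(\mathrm{id}+M\Phi,\Omega,p)=-1.\tag{3}$$

In particular, $p=g_0+M\Phi(g_0)$ for some $g_0\in\Omega$. For $0\le s\le1$, the map $u\mapsto u-g_0+sM(\Phi(u)-\Phi(g_0))$ is injective, so it vanishes only at $g_0$. Its degree on $\Omega$ at $0$ is therefore independent of $s$, and it is $+1$ for $s=0$. This contradicts (3). □

**Proposition 3.1.** *Let $f$ be a safe regularizer on $\mathcal K$.*

(a) *Let $\Phi$ be continuous on an open convex set $U$, with $g\in\partial f(\Phi(g))$ for all $g\in U$. If $g,g'\in U$ and $g'-g\in\mathcal K^*$, then $\Phi(g')-\Phi(g)\in\mathcal K$.*

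(b) *For every $x\in\operatorname{int}\mathcal K$,*

$$\nabla^2f(x)\,\mathcal K=\mathcal K^*.\tag{4}$$

**Proof.** (a) Let $M\in\mathcal G(\mathcal K)$ and $g+M\Phi(g)=g'+M\Phi(g')=-q$. Then $\Phi(g)$ and $\Phi(g')$ both solve (2) with $\varepsilon=1$. They coincide by safety, and so $g=g'$. Now apply Lemma 3.2 with $\mathcal C=\mathcal K$.

(b) Apply (a) to a local inverse of $\nabla f$ and differentiate. This gives $\nabla^2f(x)^{-1}\mathcal K^*\subseteq\mathcal K$.

For $N\in\mathcal G(\mathcal K^*)$, the map $\mathrm{id}+N\nabla f=N(N^{-1}+\nabla f)$ is injective on $\operatorname{int}\mathcal K$, by Lemma 2.1(c) and safety. Apply Lemma 3.2 with $\mathcal C=\mathcal K^*$ and $\Phi=\nabla f$, and differentiate. This gives $\nabla^2f(x)\mathcal K\subseteq\mathcal K^*$. □

**Proposition 3.2.** *Let $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_m$ with irreducible proper cones $\mathcal K_i\subseteq\mathbb R^{n_i}$. Every safe regularizer has the form $f(x)=\sum_if_i(x_i)$, where $f_i$ is a safe regularizer on $\mathcal K_i$.*

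**Proof.** The irreducible factors of $\mathcal K^*$ are the cones $\mathcal K_i^*$. By (4) and the uniqueness of the decomposition, $\nabla^2f(x)$ permutes the coordinate subspaces $\mathbb R^{n_i}$. Being positive definite, it maps each of them to itself. Hence $f=\sum f_i$ on $\operatorname{int}\mathcal K$. Replace each $f_i$ by its closure. The identity then holds everywhere, since a closed proper convex function with full-dimensional domain is determined by its values on the interior of that domain.

Let $M_i\in\mathcal G(\mathcal K_i)$. Then $\operatorname{diag}(I,\dots,M_i,\dots,I)\in\mathcal G(\mathcal K)$. For $j\ne i$, fix $x_j\in\operatorname{int}\mathcal K_j$ and put $q_j=-x_j-\varepsilon\nabla f_j(x_j)$. Two solutions of the regularized problem for $M_i$, $q_i$ and $f_i$ would then extend to two solutions of (2). So $f_i$ is safe. □

## 4. Classification of safe regularizers

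Self-scaled barriers satisfy (4) by [15], and so does $\frac12\|x\|^2$ on any self-dual cone. We first find all solutions of (4) on an irreducible cone. We then examine them at the boundary.

The bilinear maps in the next lemma form the first prolongation of a Lie algebra, as studied by Kobayashi and Nagano [14]. We argue directly, since the automorphism group of an irreducible cone need not act irreducibly.

**Lemma 4.1.** *Let $\mathcal K=\mathcal K^*$ be irreducible, and let $\mathfrak g$ be the Lie algebra of $G=\operatorname{Aut}(\mathcal K)$. Let $\mathfrak B$ be the space of symmetric bilinear maps $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $B(h,\cdot)\in\mathfrak g$ for all $h$. If $\mathfrak B\ne\{0\}$, then $\mathcal K$ is symmetric.*

**Proof.** Let $x\in\operatorname{int}\mathcal K$. Property 2.1 gives $\nabla^2\psi(x)x=-\nabla\psi(x)$, and $\langle\nabla\psi(x),Xx\rangle=-\operatorname{trace}X$ for $X\in\mathfrak g$. For $B\in\mathfrak B$, define $\tau_B\in\mathbb R^n$ by $\langle\tau_B,h\rangle=\operatorname{trace}B(h,\cdot)$. Then

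$$\langle\nabla\psi(x),B(h,x)\rangle=-\langle\tau_B,h\rangle.\tag{5}$$

Put $h=x$ in (5), differentiate in $x$, and use (5) again. This gives

$$\nabla^2\psi(x)B(x,x)=\tau_B.\tag{6}$$

So $B\mapsto\tau_B$ is injective, and its range $T$ is a nonzero subspace.

*Step 1: $T=\mathbb R^n$.* For $A\in G$, the map $(h,k)\mapsto AB(A^{-1}h,A^{-1}k)$ lies in $\mathfrak B$, and its trace vector is $A^{-\rm T}\tau_B$. By self-duality, $G$ is closed under transposition. Hence $T$ and $T^\perp$ are $G$-invariant, and the orthogonal projections $\pi$ onto $T$ and $\pi'=I-\pi$ commute with $\mathfrak g$.

It follows that $\pi'B(h,k)=B(k,\pi'h)=B(\pi'h,k)$. So $\pi'B$ lies in $\mathfrak B$ and has trace vector $\pi'\tau_B=0$. Thus $\pi'B=0$, and every $B\in\mathfrak B$ takes values in $T$. By (6), the symmetric matrix $\nabla^2\psi(x)^{-1}$ maps $T$ into $T$. Hence $\nabla^2\psi(x)$ commutes with $\pi$.

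The function $\langle\nabla\psi(x),\pi x\rangle$ therefore has gradient $\pi(\nabla^2\psi(x)x+\nabla\psi(x))=0$, and equals a constant $\kappa$. Along the curve $x_t=\exp(t)\pi x+\pi'x$ we get $\psi(x_t)=\psi(x)+\kappa t$, as long as the curve stays in $\operatorname{int}\mathcal K$. Since $\psi$ blows up at the boundary, it stays there for all real $t$. Letting $t\to\pm\infty$ gives $\pi x,\pi'x\in\mathcal K$. So $\mathcal K=\pi\mathcal K\oplus\pi'\mathcal K$, and irreducibility forces $T=\mathbb R^n$.

*Step 2: $G$ is transitive on $\operatorname{int}\mathcal K$.* Fix $x\in\operatorname{int}\mathcal K$ and choose $B$ with $\tau_B=-\nabla\psi(x)$. By (6), $B(x,x)=x$. Differentiating (6) at $x$ in the direction $h$, with $B$ fixed, gives

$$D^3\psi(x)[h,x,\cdot]+2\nabla^2\psi(x)B(h,x)=0.$$

The first term is $-2\nabla^2\psi(x)h$, because $\nabla^2\psi$ is homogeneous of degree $-2$. Hence $B(h,x)=h$ for all $h$, and $\mathfrak gx=\mathbb R^n$. So every orbit in the connected set $\operatorname{int}\mathcal K$ is open, and there is only one orbit. □

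**Proposition 4.1.** *Let $\mathcal K$ be irreducible with $n\ge2$, and let $f$ be a regularizer satisfying (4). Then either $\nabla^2f$ is constant, or $\mathcal K$ is symmetric and*

$$f(x)=-\gamma\log\det(x+a)+\ell(x)\qquad(x\in\operatorname{int}\mathcal K)\tag{7}$$

*with $\gamma>0$, $a\in\mathcal K$ and $\ell$ affine.*

**Proof.** Suppose $D^3f(x_0)\ne0$. After a linear substitution, $\nabla^2f(x_0)=I$. By (4), $\mathcal K=\mathcal K^*$ and $\nabla^2f$ takes values in $\operatorname{Aut}(\mathcal K)$. So $(h,k)\mapsto D^3f(x_0)[h,k,\cdot]$ is a nonzero element of $\mathfrak B$, and $\mathcal K$ is symmetric by Lemma 4.1.

Pass to Jordan coordinates. As in the classification of self-scaled barriers [10,11], we use Property 2.2(a) to write

$$\nabla^2f(x)=P(v(x))^{-1},\qquad v(x)=\big(\nabla^2f(x)^{-1}e\big)^{1/2}\in\operatorname{int}\mathcal K .$$

The map $v$ is $C^1$. We claim that its Jacobian $v'(x)$ is a multiple of $I$ at every point $x$.

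Replacing $f$ by $f\circ A$ with $A=P(u)$ replaces $v$ by $\xi\mapsto A^{-1}v(A\xi)$, which conjugates the Jacobian. Taking $u=v(x)^{1/2}$, we may assume that $v(x)=e$ at the point considered. Then

$$D^3f(x)[h,k,\cdot]=-2\,(v'(x)h)\circ k,$$

and this is symmetric in $h$ and $k$. Taking $k=e$ gives $v'(x)h=d\circ h$, where $d=v'(x)e$. Hence $(d\circ h)\circ k=(d\circ k)\circ h$ for all $h,k$.

Write $d=\sum d_ic_i$. For $i\ne j$, take $k=c_i$ and $h$ as in Property 2.2(c). The identity becomes $\frac14(d_i+d_j)h=\frac12d_ih$, so $d_i=d_j$. Thus $d$ is a multiple of $e$, which proves the claim.

So $v'(x)=\lambda(x)I$. Locally, each Cartesian coordinate of $v$ depends only on the corresponding coordinate of $x$. Since $n\ge2$, it follows that $\lambda$ is constant. Thus $v(x)=\lambda x+a_0$, and $\lambda\ne0$ because $\nabla^2f$ is not constant. Letting $x$ tend to $0$ and to infinity along an interior ray gives $a_0\in\mathcal K$ and $\lambda>0$. Hence $\nabla^2f(x)=\lambda^{-2}P(x+a_0/\lambda)^{-1}$, and Property 2.2(b) gives (7). □

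**Proposition 4.2.** *Let $\mathcal K$ be irreducible with $n\ge2$, and let $f$ be a safe regularizer. Then $\mathcal K$ is symmetric and (7) holds with $a=0$.*

**Proof.** By Propositions 3.1(b) and 4.1, we need to exclude two cases.

*Case (1): $\nabla^2f$ is constant.* We may assume that $f=\frac12\|x\|^2$ on $\mathcal K$, and then $\mathcal K=\mathcal K^*$. Proposition 3.1(a), with $\Phi=\Pi$ and $U=\mathbb R^n$, shows that $\Pi$ preserves the order defined by $\mathcal K$. Such a cone is simplicial, as shown by Isac and Németh [13]. We recall the argument in the self-dual case.

The point $\Pi(z)$ is an upper bound of $\{z,0\}$. Any other upper bound $v$ satisfies $v-\Pi(z)=\Pi(v)-\Pi(z)\in\mathcal K$. So $\Pi(z)=\sup\{z,0\}$, and the order is a lattice order. By Yudin's theorem [1], a proper cone with a lattice order is linearly isomorphic to $\mathbb R^n_+$. This contradicts irreducibility.

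*Case (2): (7) holds with $a\ne0$.* We may assume $\gamma=1$ and $\ell=0$. For $g\in U=-\operatorname{int}\mathcal K$, the function $f-\langle g,\cdot\rangle$ is coercive and strictly convex on its domain. Its unique minimizer is $\Phi(g)=\nabla f^*(g)$, where $f^*$ is the convex conjugate. Thus $\Phi$ is continuous [18, Section 25].

For $p+a\in\operatorname{int}\mathcal K$, put $g_p=-(p+a)^{-1}\in U$. If also $p\in\mathcal K$, then $g_p\in\partial f(p)$, so $\Phi(g_p)=p$.

Write $a=\sum\alpha_ic_i$ with $\alpha:=\alpha_1>0$. Take $h$ as in Property 2.2(c) for the indices $1,2$, and set

$$x=\alpha(e-c_1),\qquad p=x-\tfrac\alpha2c_1,\qquad v=x+\alpha\big(c_1+c_2+\tfrac65h\big).$$

Both $x+a$ and $p+a$ are interior points. The vector $g_p-g_x=-c_1/\alpha$ lies in the normal cone of $\mathcal K$ at $x$. Hence $\Phi(g_p)=x$. By Property 2.2(c),

$$\begin{aligned}
v/\alpha&=c_1+2c_2+\tfrac65h+\textstyle\sum_{i\ge3}c_i\in\operatorname{int}\mathcal K,\\
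(v-p)/\alpha&=\tfrac32c_1+c_2+\tfrac65h\in\mathcal K,\\
(v-x)/\alpha&=c_1+c_2+\tfrac65h\notin\mathcal K.
\end{aligned}$$

So $g_v-g_p\in\mathcal K$ by Property 2.2(b), whereas $\Phi(g_v)-\Phi(g_p)=v-x\notin\mathcal K$. This contradicts Proposition 3.1(a). □

The converse rests on the following observation.

**Lemma 4.2.** *If $\mathcal K$ is symmetric and $x,\bar x\in\operatorname{int}\mathcal K$, then $(x-\bar x,\ x^{-1}-\bar x^{-1})\in\mathcal W$.*

**Proof.** Put $A=P(\bar x^{1/2})$, $s=A^{-1}x$, $z=s-e$ and $w=s^{-1}-e$. By Property 2.2(a), the pair in question is $(Az,A^{-1}w)$. The map $(z,w)\mapsto(Az,A^{-1}w)$ preserves complementary pairs, so it suffices to show $(z,w)\in\mathcal W$.

In a Jordan frame of $s$, corresponding eigenvalues of $z$ and $w$ have a nonpositive product. Split $z=z^+-z^-$ and $w=w^+-w^-$ into positive and negative spectral parts. Then $(z^+,w^+)$ and $(z^-,w^-)$ are complementary. □

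We can now prove the main result.

**Theorem 4.1.** *Let $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_m$ with irreducible proper cones $\mathcal K_i\subseteq\mathbb R^{n_i}$. A regularizer $f$ in the sense of Definition 2.1 is safe if and only if $f(x)=\sum_if_i(x_i)$, where*

(a) *if $n_i=1$, then $f_i$ is any regularizer on the half-line $\mathcal K_i$;*

(b) *if $n_i>1$, then $\mathcal K_i$ is symmetric and $f_i=-\gamma_i\log\det+\ell_i$ on $\operatorname{int}\mathcal K_i$, with $\gamma_i>0$ and $\ell_i$ affine.*

**Proof.** Necessity follows from Propositions 3.2 and 4.2.

Conversely, let $f$ have this form, and let $x,\bar x$ solve (2) with $M\in\mathcal G(\mathcal K)$. Put $z=x-\bar x$. Then $(Mz)_i=-\varepsilon(g_i-\bar g_i)$ with $g_i\in\partial f_i(x_i)$ and $\bar g_i\in\partial f_i(\bar x_i)$.

If $n_i=1$, convexity gives $z_i(Mz)_i\le0$, which says that $(z_i,(Mz)_i)$ lies in the set $\mathcal W$ of $\mathcal K_i$. If $n_i>1$, the same membership follows from Lemma 4.2, since $(Mz)_i=\varepsilon\gamma_i(x_i^{-1}-\bar x_i^{-1})$. Hence $(z,Mz)\in\mathcal W$, and $z=0$ by Lemma 2.1(b). □

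**Corollary 4.1.** *Let $\mathcal K$ be a proper cone, and let regularizers be as in Definition 2.1.*

(a) *A safe regularizer exists if and only if $\mathcal K$ is symmetric.*

(b) *We have $M+\varepsilon I\in\mathcal G(\mathcal K)$ for all $M\in\mathcal G(\mathcal K)$ and all $\varepsilon>0$ if and only if $\mathcal K$ is an orthogonal image of $\mathbb R^n_+$.*

(c) *On $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ with all $n_i\ge3$, the safe regularizers are exactly the functions $-\sum_i\gamma_i\log(t_i^2-\|\zeta_i\|^2)$ with $\gamma_i>0$, plus affine terms.*

**Proof.** Parts (a) and (c) are immediate from Theorem 4.1. In (b), the stated property makes $\frac12\|x\|^2$ safe. By the theorem, $\mathcal K=A\mathbb R^n_+$ for an invertible $A$, and $\frac12\|A\xi\|^2$ is separable. So the columns of $A$ are orthogonal, and they can be normalized without changing $\mathcal K$. The converse holds because adding $\varepsilon I$ to a P-matrix gives a P-matrix. □

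## 5. Behaviour of the barrier path

Let $\mathcal K$ be symmetric. For $f=-\log\det$, problem (2) reads

$$x\in\operatorname{int}\mathcal K,\qquad Mx+q=\varepsilon x^{-1}.\tag{8}$$

We now allow $M$ to lie in the closure of $\mathcal G(\mathcal K)$. This closure contains every $M$ for which $M+\varepsilon I$ has the GUS-property for all small $\varepsilon>0$, and so every matrix with the Cartesian $P_0$-property. Example 3.1 shows that it can be strictly larger. The localization step below follows the weak univalence method of [8,17].

We use three facts from real geometry. A compact semialgebraic set is a retract of a neighbourhood of itself, and a bounded semialgebraic curve has one-sided limits [2]. A nonempty compact real analytic set of dimension $d$ has nonzero $d$th homology with coefficients in $\mathbb Z/2$ [3].

**Theorem 5.1.** *Let $\mathcal K$ be symmetric, let $M$ lie in the closure of $\mathcal G(\mathcal K)$, and suppose that the solution set $\mathcal S^*$ of CP$(M,q)$ is nonempty and bounded. Then there is $\bar\varepsilon>0$ such that (8) has exactly one solution $x(\varepsilon)$ for each $\varepsilon\in(0,\bar\varepsilon)$. The path $x(\varepsilon)$ is continuous and converges to a point of $\mathcal S^*$ as $\varepsilon\downarrow0$. If $M\in\mathcal G(\mathcal K)$, one may take $\bar\varepsilon=\infty$.*

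**Proof.** For $\varepsilon\ge0$, define

$$p_\varepsilon(u)=\tfrac12\big(u+(u^2+4\varepsilon e)^{1/2}\big),\qquad N_{M,\varepsilon}(u)=Mp_\varepsilon(u)+u-p_\varepsilon(u)+q .$$

These maps are jointly continuous and semialgebraic, with $p_0=\Pi$ and $\|p_\varepsilon(u)-p_0(u)\|\le\sqrt\varepsilon\,\|e\|$. For $\varepsilon>0$, the map $p_\varepsilon$ is real analytic and is the inverse of $x\mapsto x-\varepsilon x^{-1}$ on $\operatorname{int}\mathcal K$. So $p_\varepsilon$ maps the zero set $Z_\varepsilon$ of $N_{M,\varepsilon}$ bijectively onto the solution set of (8). Likewise $Z_0=\{x-Mx-q:x\in\mathcal S^*\}$, which is nonempty and compact.

*Step 1: the case $M\in\mathcal G(\mathcal K)$.* The map $N_{M,\varepsilon}$ is injective, by the GUS-property for $\varepsilon=0$ and by Theorem 4.1 for $\varepsilon>0$. Since $N_{M,0}-q$ is positively homogeneous and injective, $\|N_{M,0}(u)\|\to\infty$ as $\|u\|\to\infty$. The same then holds for $N_{M,\varepsilon}$, uniformly for bounded $\varepsilon$. Its range is thus closed, and it is open by invariance of domain. So $N_{M,\varepsilon}$ is a homeomorphism of $\mathbb R^n$. Its unique zero stays bounded for bounded $\varepsilon$.

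*Step 2: localization.* Now let $M_k\to M$ with $M_k\in\mathcal G(\mathcal K)$. Suppose that a bounded open set $O$, a point $u_0\in O$ and a number $\rho$ satisfy

$$\|N_{M,\varepsilon}(u_0)\|<\rho<\min_{\partial O}\|N_{M,\varepsilon}\|.\tag{9}$$

We claim that $\emptyset\ne Z_\varepsilon\subseteq D\subseteq O$ for some set $D$ homeomorphic to a closed ball.

By Step 1, $D_k=\{u:\|N_{M_k,\varepsilon}(u)\|\le\rho\}$ is homeomorphic to a closed ball. For large $k$ it contains $u_0$ and misses $\partial O$, so it lies in $O$. The zeros of the maps $N_{M_k,\varepsilon}$ therefore accumulate at a point of $Z_\varepsilon$. Each point of $Z_\varepsilon$ lies in $D_k$ for large $k$, so $Z_\varepsilon\subseteq O$. Uniform convergence on $\overline O$ then gives $Z_\varepsilon\subseteq D_k$ for large $k$. This proves the claim.

Take an open ball $O\supseteq Z_0$ and $u_0\in Z_0$. For a suitable $\rho$, condition (9) holds at $\varepsilon=0$, and hence on an interval $[0,\bar\varepsilon)$. On this interval $Z_\varepsilon$ is a nonempty compact subset of $O$.

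*Step 3: uniqueness.* Fix $\varepsilon\in(0,\bar\varepsilon)$. Choose a bounded open neighbourhood $O'$ that retracts onto $Z_\varepsilon$, and apply the claim to $O'$ with $u_0\in Z_\varepsilon$. It shows that $Z_\varepsilon$ is a retract of a topological ball, and hence contractible. But $Z_\varepsilon$ is a compact real analytic set. Its dimension must therefore be zero, so it is a single point.

*Step 4: continuity and convergence.* In both cases, the zero $u(\varepsilon)$ has a closed graph over $(0,\bar\varepsilon)$ and is bounded for bounded $\varepsilon$. So it is continuous. It is also semialgebraic, so it has a limit as $\varepsilon\downarrow0$, and this limit lies in $Z_0$. The assertions follow for $x(\varepsilon)=p_\varepsilon(u(\varepsilon))$. □

## 6. Conclusions

We classified the convex regularizers, $C^3$ with positive definite Hessian in the interior, that preserve uniqueness for every GUS matrix and every parameter. On the orthant, all separable regularizers do so. On an irreducible symmetric cone of dimension greater than one, only the logarithmic barrier does, up to scaling and affine terms. On a nonsymmetric cone, none does. In particular, the Cartesian $P_0$ hypothesis in the uniqueness theorem of Pan and Chen [16] cannot be replaced by the GUS-property, even for affine maps and small $\varepsilon$.

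Three questions remain open. The first is whether the classification holds for strictly convex regularizers without smoothness. The second is whether regularizing operators that are not gradients give new safe schemes. The third is which regularizers preserve uniqueness when $\varepsilon$ need only lie below a threshold depending on $M$. Example 3.1 shows that Tikhonov regularization fails even this weaker requirement on $\mathcal K^1\times\mathcal K^3$.
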